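# The Price of Linkage Learning in the PAC Framework: Black-Box Complexity under Bounded Decomposition Difficulty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based genetic algorithms are designed on the premise that a problem with building blocks of order $k$ can be solved at a cost exponential in $k$ but of fixed polynomial degree in the problem size $\ell$. The decomposition difficulty of Yu, Chang, and Chen turns this premise into a mathematical statement. This paper shows that the statement is false and gives a condition under which it becomes true. Problems of difficulty $k$ have black-box complexity $\ell^{\Theta(k)}$, although $2^k\ell$ evaluations suffice when the epistatic graph is known. Their global optima are therefore probably approximately correct (PAC) learnable if and only if $k=O(1)$. If decomposability survives the fixing of correct alleles, then $2^{O(k)}\ell^2\log\ell$ evaluations suffice, and the exact threshold becomes $k=O(\log\ell)$. If only incorrect alleles can mislead a gene, then $2^{O(k)}\ell\log\ell$ evaluations suffice. The algorithm uses only fitness comparisons and assumes no additive structure.

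## 1 Introduction

Since Holland [1], research on genetic algorithms (GAs) has sought to identify groups of linked genes and to treat each group as a unit. Goldberg's design theory [2] attached a quantitative goal to this idea. A competent GA may pay exponentially for the order $k$ of the building blocks, but it should scale as a low-degree polynomial in the problem size $\ell$ without being told where the blocks are. Model-based GAs (MBGAs) pursue this goal through linkage learning.

Most of the theoretical support concerns sums of small subfunctions. The work in [3] modeled the scalability of the Bayesian optimization algorithm. The work in [4] optimized additively separable functions of order $k$ with $O(2^k\ell\log\ell)$ evaluations. The works in [5, 6] bounded the cost of discovering the interactions in a sum of subfunctions. Beyond the additive setting, the work in [7] showed that local search is efficient when single genes can be settled one after another in an unknown order.

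Yu, Chang, and Chen [8] defined an epistatic graph and a decomposition difficulty for an arbitrary fitness function. For difficulty $k$, and in the absence of weak epistasis, they showed that $2^k\ell$ evaluations suffice when the graph is given. For an unknown graph, they stated the bound $O(2^{k+k^2+k^3}\ell^{k+1}\log(\ell/\delta))$, where $\delta$ is the failure probability. This leaves open whether linkage learning can remove $k$ from the exponent of $\ell$. The present paper settles that question, with the following contributions.

1. **In general it cannot.** Every algorithm needs $\ell^{\Omega(k)}$ evaluations on problems of difficulty $k$ (Theorem 5). The bound is unconditional and holds even if every edge of the epistatic graph is strict.
2. **It can when decomposability is hereditary**, that is, preserved when correct alleles are fixed (Theorem 12).
   - The optimum is then found with $2^{O(k)}\ell^2\log\ell$ evaluations. This class contains all six test problems of [8], including those with weak epistasis or unbounded in-degree.
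   - If only incorrect alleles can mislead a gene, $2^{O(k)}\ell\log\ell$ evaluations suffice. This is the dependence on $\ell$ that [4] obtained under additive separability.
3. **The thresholds for PAC learnability are exact.** They are $k=O(1)$ in the first setting and $k=O(\log\ell)$ in the second.

The lower bound also exposes a gap in the analysis of the algorithm in [8]. The evaluation bound stated there remains true, and Proposition 2 supplies a proof.

Section 2 recalls the framework and restates its main assumption in local terms. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 summarizes the results.

## 2 Epistasis and Local Improvement

### 2.1 Basic Notions

The terminology follows [8]. Let $V$ be a set of $\ell$ loci, and let $f:\{0,1\}^V\to\mathbb R$ be the fitness to be maximized.

**Assumption 1.** The function $f$ has exactly one global optimum, denoted by $g$.

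A chromosome $x$ is *correct* at $v$ if $x[v]=g[v]$, and $W(x)$ is its set of incorrect loci. We call $x$ *$T$-optimal* if no chromosome that differs from $x$ only on $T$ is fitter.

An *assignment* $A$ gives alleles to a set $\mathcal C(A)$ of loci, called its *coverage*. The set of fittest chromosomes matching $A$ is $\Psi_A$, and $\Psi_A[v]$ is the set of their alleles at $v$.

A nonempty set $P$ is *stationary* if every $P$-optimal chromosome is correct on $P$. Equivalently, correcting all of $P$ strictly improves every chromosome that is incorrect somewhere on $P$. These sets are the coverages of the stationary optima of [8].

**Definition 1** (from [8]).

- A nonempty set $S\subseteq V-\{v\}$ is *epistatic* to $v$, written $S\Rightarrow v$, if for each $s\in S$ there is an assignment $A$ with coverage $S$ such that unassigning $s$ changes $\Psi_A[v]$.
- The epistasis is *weak* if $|S|\ge2$ and no proper subset of $S$ is epistatic to $v$.
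- The *epistatic graph* (EG) has an edge $(u,v)$ when $\{u\}\Rightarrow v$. The set of in-neighbors of $v$ is $\mathcal{IN}(v)$, and we write $\mathcal{IN}[v]=\mathcal{IN}(v)\cup\{v\}$.
- The *decomposition difficulty* is the larger of $\max_v|\mathcal{IN}[v]|$ and the maximum size of a strongly connected component (SCC) of the EG.

Thus, for $u\ne v$, the pair $(u,v)$ is an edge exactly when some fittest chromosome among those incorrect at $u$ is also incorrect at $v$. The edge is *strict* if all such fittest chromosomes are incorrect at $v$. Let $\mathcal P_k$ be the class of problems with no weak epistasis and difficulty at most $k$.

An algorithm sees $f$ only through evaluations, and we require it to evaluate its output. The *black-box complexity* of a class (cf. [9]) is the least number of evaluations with which a randomized algorithm outputs $g$ with probability at least $2/3$ on every member. As in [8], the optima of a class are *PAC learnable* if success probability $1-\delta$ is attainable with a number of evaluations polynomial in $\ell$ and $1/\delta$.

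### 2.2 Anchors, Blankets, and Repair Sets

The results depend on three ways in which a small set of loci can determine the allele of one of its members.

**Definition 2.** Let $v\in N\subseteq V$.

- $N$ is an *anchor* of $v$ if every chromosome incorrect at $v$ can be strictly improved by **correcting** some loci of $N$.
- $N$ is a *blanket* of $v$ if every chromosome incorrect at $v$ can be strictly improved by **changing** some loci of $N$. Equivalently, every $N$-optimal chromosome is correct at $v$.
- $N$ is a *repair set* of $v$ if every chromosome can be made correct at $v$, without loss of fitness, by changing some loci of $N$.

Every anchor is a blanket, and every blanket is a repair set. A stationary set is an anchor of each of its loci. Unlike an anchor, a blanket may have to spoil correct alleles in order to gain fitness.

**Lemma 1.** *A problem has no weak epistasis if and only if $\mathcal{IN}[v]$ is a blanket of $v$ for every $v$.*

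*Proof.* The forward direction is the argument of [8, Proposition 7]. Suppose that $x$ is $\mathcal{IN}[v]$-optimal and incorrect at $v$. Its restriction $A$ to $V-\mathcal{IN}[v]$ satisfies $\overline{g[v]}\in\Psi_A[v]$. A minimal $A'\subseteq A$ with this property is nonempty, and $\mathcal C(A')\Rightarrow v$. Take a minimal subset of $\mathcal C(A')$ that is epistatic to $v$. It avoids $\mathcal{IN}(v)$, so it is not a singleton. It is therefore a weak epistasis.

Conversely, let $\mathcal{IN}[v]$ be a blanket of $v$. If $\mathcal C(A)$ avoids $\mathcal{IN}[v]$, every member of $\Psi_A$ is $\mathcal{IN}[v]$-optimal, so $\Psi_A[v]=\{g[v]\}$. Hence every $S$ with $S\Rightarrow v$ meets $\mathcal{IN}(v)$, and the epistasis is not weak. ∎

The next proposition gives the baseline upper bounds. Its argument is the blockwise form of the one used for single genes in [7].

**Proposition 2.** *For a problem in $\mathcal P_k$ with $k\le\ell$, the optimum can be found deterministically with $2^k\ell\binom{\ell}{k}$ evaluations. If the EG is known, $2^k\ell$ evaluations suffice.*

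*Proof.* List the SCCs in topological order, and let $P_j$ be the union of the first $j$. The set $P_j$ contains $\mathcal{IN}[v]$ for each $v\in P_j$, so it is stationary by Lemma 1.

A *step on $T$* replaces the current chromosome by a fittest one that agrees with it outside $T$. If the chromosome is correct on $P_j-T$ before the step, it is correct on $P_j$ afterwards. Otherwise, correcting $P_j$ would give a further improvement within $T$.

Thus no step spoils a correct $P_j$, and a step on a set containing the next SCC makes $P_{j+1}$ correct. It suffices to sweep $\ell$ times through all sets of size $k$. With a known EG, one step per SCC suffices. ∎

## 3 Global Optima Are PAC Learnable Only under Constant Decomposition Difficulty

Hiding a needle at distance $k$ from a local optimum is easy if in-degrees may be large. The obstacle here is Lemma 1: an incorrect locus must admit an improving move within one fixed small set, in every chromosome. This section builds problems in which all these moves exist, but the informative ones cannot be found.

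Two classical ideas are adapted. One is a random table that is invariant under a secret shift, as in Simon's problem [10]. The other is a hidden improving path, as in lower bounds for local search [11].

### 3.1 The Hard Problems

Fix integers $r,q\ge2$, and put $m=rq$ and $[m]=\{1,\dots,m\}$. There are $m$ *modules*. Module $i$ consists of

- a *leaf* $v_i$;
- a *spine* $s_{i,1},\dots,s_{i,m}$;
- a *grid* of loci $u_{i,a,c}$, with rows $a\in[m]$ and columns $c\in[2m]$.

The problem size is $\ell=m(1+m+2m^2)\le3m^3$. The following secrets are drawn independently and uniformly:

- a set $B\subseteq[m]$ of size $r$;
- an ordered partition $(G_1,\dots,G_q)$ of $[m]$ into sets of size $r$;
- a set $D\subseteq[2m]$ of size $2r$, with indicator vector $\mathbf 1_D\in\mathbb F_2^{2m}$;
- a number $\xi(i,p,\sigma)\in[0,\frac12]$ for each $i\in[m]$, $0\le p<m$, and $\sigma\in\mathbb F_2^{2m}$.

Let $L=\{v_i:i\in B\}$, and call the other leaves *decoys*. Define $g$ to be $1$ on $L$ and $0$ elsewhere. Correctness refers to this $g$, and Lemma 3 will show that it is the unique optimum.

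**The intended graph.** The sets $\Gamma_{i,j}=\{s_{i,a}:a\in G_j\}$ are called *groups*. Define $M(v)$ by Table 1, omitting anything with index $0$.

**Table 1.** The sets $M(v)$.

| Locus $v$ | $M(v)$ always contains | Added when $i\in B$ |
|---|---|---|
| $v\in\Gamma_{i,j}$ | $\Gamma_{i,j}$ | $\Gamma_{i,j-1}$ and the decoys $v_h$ with $r(j-1)<h\le rj$ |
| $u_{i,a,c}$ | $u_{i,a,c}$, $u_{i,a-1,c}$, and the group of $s_{i,a}$ | nothing |
| $v_i$ | $v_i$ and all $u_{i,m,c}$ with $c\in D$ | $L$ and $\Gamma_{i,q}$ |

The largest of these sets has size $4r$.

Partition $V$ into *blocks*: the groups, the set $L$, and singletons for all remaining loci. Order the blocks as follows. The modules outside $B$ come first, then the modules in $B$ without their leaves, and finally $L$. Within a module, list the groups by increasing $j$, then the grid loci by increasing row, and then the leaf if it is a decoy. Each $M(v)$ is the union of the block of $v$ and some earlier blocks.

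Put $Z(u)=\{v:u\in M(v)\}$. Table 1 gives two facts.

- **(Z1)** The set $Z(u)$ depends only on the block of $u$. It contains that block and meets no earlier one.
- **(Z2)** If $u\in L$, then $Z(u)=L$. Otherwise, $Z(u)$ contains at most one leaf.

**The base fitness.** For a chromosome $x$, let $p_i\in\{0,\dots,m\}$ be the number of leading zeros of spine $i$. Let $\sigma_i\in\mathbb F_2^{2m}$ be the sum modulo 2 of the rows $a>p_i$ of grid $i$. Put

$$t_i=\sum_a x[s_{i,a}]+\sum_{a,c}a\,x[u_{i,a,c}]\le2m^3,\qquad \varepsilon=\frac1{100\,m^3q^r}.$$

With $[\cdot]$ denoting the Iverson bracket, define

$$f_i(x)=\begin{cases}p_i+\xi\big(i,p_i,\sigma_i+x[v_i]\mathbf 1_D\big)-\varepsilon t_i-2m^2\varepsilon\,[v_i\in W(x)] & \text{if } p_i<m,\\[2pt] m-\varepsilon t_i-\varepsilon\,x[v_i] & \text{if } p_i=m.\end{cases}$$

Since $p_i-\frac12<f_i\le p_i+\frac12$, any increase of $p_i$ strictly increases $f_i$. Also, $f_i\le m$.

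While a spine contains a one, the random table masks the preference of its leaf. Once the spine is all zeros, the leaf prefers $0$. This preference is right for a decoy and wrong for a leaf of $L$.

**The three regions.** A pair $(i,j)$ is a *key* of $x$ if

- $i\in B$,
- the ones of spine $i$ are exactly $\Gamma_{i,j}$, and
- $x$ is correct on $L$ and on every leaf $v_h$ with $h>rj$.

The *summit* consists of the all-zero chromosome $\mathbf 0$ and all chromosomes with at most one incorrect leaf. The *tunnel* consists of the chromosomes outside the summit that have a key. The *plain* consists of all other chromosomes.

For $x$ in the tunnel, let $j(x)$ be the least $j$ occurring in a key of $x$. For any $x$, let $\operatorname{rk}(x)$ be the position of the first block that meets $W(x)$, with $\operatorname{rk}(g)$ one more than the number of blocks. Let $\beta(x)=1$ if $W(x)=Z(u)$ for some $u$, and $\beta(x)=0$ otherwise. The fitness is

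$$f(x)=\begin{cases}\sum_i f_i(x)&\text{on the plain},\\[2pt] 3\ell-j(x)-|W(x)|&\text{in the tunnel},\\[2pt] 3\ell+2\operatorname{rk}(x)+\beta(x)-\dfrac{|W(x)|}{\ell+1}&\text{on the summit.}\end{cases}$$

The sum $\sum_if_i$ is at most $m^2$ everywhere. Tunnel values lie strictly between $m^2$ and $3\ell$, and summit values exceed $3\ell$.

### 3.2 The Hard Problems Have Difficulty $4r$

The two lemmas of this subsection hold for every choice of the secrets.

**Lemma 3.** *If $x$ is incorrect at $v$, then $x$ can be strictly improved by changing loci of $M(v)$. In particular, $g$ is the unique global optimum.*

*Proof.* We treat the three regions in turn.

*The plain.* Let $v$ lie in module $i$. It suffices either to increase $f_i$ by a change within module $i$ or to create a key.

1. Suppose that $v=s_{i,a}$. Set it to $0$. Either $p_i$ increases, or $p_i$ and $\sigma_i$ are unchanged and $t_i$ decreases.
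2. Suppose that $v=u_{i,a,c}$.
   - If $a\le p_i$, set $v$ to $0$. This preserves $\sigma_i$ and decreases $t_i$.
   - If $a=p_i+1$, then $x[s_{i,a}]=1$. Setting $s_{i,a}$ to $0$ increases $p_i$.
   - If $a>p_i+1$, flip both $v$ and $u_{i,a-1,c}$. This preserves $\sigma_i$ and decreases $t_i$ by at least $1$.
3. Suppose that $v=v_i$ and $p_i<m$. Flip $v_i$ and all $u_{i,m,c}$ with $c\in D$. The argument of $\xi$ is unchanged. The value of $t_i$ grows by at most $2rm\le m^2$, while the penalty $2m^2\varepsilon$ disappears.
4. Suppose that $v=v_i$ and $p_i=m$. If $v_i$ is a decoy, set it to $0$. If $i\in B$, set all of $L\cup\Gamma_{i,q}$ to $1$, which creates the key $(i,q)$.

*The tunnel.* Let $(i,j)$ be a key with $j=j(x)$. If $v$ is not in spine $i$, correct $v$. The key survives and $|W|$ decreases, so the result is on the summit or higher in the tunnel.

Otherwise $v\in\Gamma_{i,j}$. Set $\Gamma_{i,j}$ to $0$ and correct the decoys $v_h$ with $r(j-1)<h\le rj$. If $j=1$, all leaves are now correct, so the result is on the summit. If $j>1$, also set $\Gamma_{i,j-1}$ to $1$. The result has the key $(i,j-1)$ and no more incorrect loci than $x$, so it is fitter.

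*The summit.* Suppose that $W(x)=Z(u)$ for some $u$. Then $u\in M(v)$, so $M(v)$ contains the block of $u$. Correct this block. By (Z2), the result has at most one incorrect leaf. By (Z1), $\operatorname{rk}$ increases. Since $\beta$ drops by at most $1$ and $|W|$ decreases, the fitness increases.

In the remaining case $\beta(x)=0$. Then $x\ne\mathbf 0$, because $W(\mathbf 0)=L$. Correcting $v$ keeps the chromosome on the summit, lowers neither $\operatorname{rk}$ nor $\beta$, and decreases $|W|$. ∎

**Lemma 4.** *For every $v$, we have $\mathcal{IN}[v]=M(v)$. Every edge of the EG is strict, the problem has no weak epistasis, and its difficulty is $4r$.*

*Proof.* Fix $u$, let $b$ be the position of its block, and let $y$ be the chromosome with $W(y)=Z(u)$. By (Z1) and (Z2), $y$ is incorrect at $u$, lies on the summit, and satisfies $f(y)>3\ell+2b$.

Let $x\ne y$ also be incorrect at $u$. If $x$ is not on the summit, then $f(x)<3\ell$. If it is, then $\operatorname{rk}(x)\le b$, and in the case of equality (Z1) forces $\beta(x)=0$. In all cases $f(x)\le3\ell+2b$.

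Thus $y$ is the only fittest chromosome among those incorrect at $u$. For $v\neq u$, the pair $(u,v)$ is therefore an edge exactly when $v\in Z(u)$, and each edge is strict. This gives $\mathcal{IN}[v]=M(v)$. The SCCs are the blocks, which have size at most $r$. Finally, Lemmas 1 and 3 exclude weak epistasis. ∎

### 3.3 No Algorithm Finds the Optimum Quickly

**Theorem 5 (Linkage Barrier Theorem).** *Let $r,q\ge2$ and $\ell\ge3(rq)^3$. For every randomized algorithm that makes at most*

$$\frac{q^{\,r-1}}{8r}$$

*evaluations, there is a problem of size $\ell$ in $\mathcal P_{4r}$, with only strict edges, on which the algorithm outputs the optimum with probability less than $1/3$.*

*Proof.* Extra loci that contribute an additive OneMax term are isolated in the EG. They preserve all blankets, and an algorithm can simulate them. We may therefore assume that $\ell$ is the size given in Section 3.1. By averaging, it suffices to consider random secrets and a deterministic algorithm that makes $Q\le q^r/(8m)$ evaluations.

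*A fitness that carries no secret.* Take independent uniform numbers $\xi^*(i,p,\sigma,z)\in[0,\frac12]$, where $z\in\{0,1\}$. Define

$$f_i^*(x)=p_i+\xi^*(i,p_i,\sigma_i,x[v_i])-\varepsilon t_i\quad\text{if }p_i<m,$$

and $f_i^*(x)=f_i(x)$ if $p_i=m$. Put $f^*(x)=\sum_if_i^*(x)$ for $x\ne\mathbf 0$, and $f^*(\mathbf 0)=f(\mathbf 0)$. The last value is determined by $\ell$, $r$, and the number of blocks, none of which depends on the secrets. Hence the chromosomes evaluated in a run on $f^*$ are independent of $B$, $(G_j)$, and $D$.

Call this run *lucky* if one of the following events occurs.

1. Some evaluated chromosome has at most one incorrect leaf.
2. In some evaluated chromosome, the ones of spine $i$ are exactly $\Gamma_{i,j}$, for some $i\in B$ and some $j$.
3. Two evaluated chromosomes $x,x'$ satisfy $\sigma_i(x)+\sigma_i(x')=\mathbf 1_D$ for some $i$.

We use $\binom mr\ge q^r$ and $\binom{2m}{2r}\ge q^{2r}$. A pattern on the leaves is within Hamming distance 1 of at most $m$ patterns of weight $r$, so the first event has probability at most $Qm/q^r$. Given $B$, the second event involves $rq=m$ pairs $(i,j)$ per chromosome, so the same bound applies. The third event has probability at most $mQ^2/q^{2r}$.

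*Coupling the two runs.* Fix $B$, $(G_j)$, and $D$. Run the algorithm on $f$ and on $f^*$ side by side, drawing each table entry when it is first read. Suppose that the coupling has not yet failed, and that none of the three events has occurred up to and including the current chromosome $x$.

If $x=\mathbf 0$, the answers agree and no table is read. Otherwise $x$ lies on the plain. Consider a module $i$ with $p_i<m$. Because the third event is excluded, $x$ shares its entry of $\xi$ with an earlier chromosome exactly when it shares its entry of $\xi^*$ with that chromosome.

- If the entry is shared, the two chromosomes have the same allele at $v_i$ and hence the same leaf penalty. The earlier agreement gives $f_i(x)=f_i^*(x)$.
- If the entry is new, $f_i(x)$ and $f^*_i(x)$ are uniform on intervals of length $\frac12$ that are offset by at most $2m^2\varepsilon$. They can be coupled to agree except with probability $4m^2\varepsilon$.

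At most $Qm$ entries are read. Thus the two runs coincide and are not lucky, except with probability at most

$$\frac{2Qm}{q^r}+\frac{mQ^2}{q^{2r}}+4Qm^3\varepsilon\;\le\;\frac14+\frac1{64m}+\frac1{200m}\;<\;\frac13.\tag{1}$$

A run that is not lucky never evaluates $g$. ∎

**Corollary 6.** *For $8\le k\le\ell^{1/4}$, the black-box complexity of $\mathcal P_k$ is $\ell^{\Theta(k)}$. For fixed $k\ge 8$, it is $\Omega(\ell^{(\lfloor k/4\rfloor-1)/3})$. The optima of $\mathcal P_{k(\ell)}$ are PAC learnable if and only if $k(\ell)=O(1)$.*

*Proof.* Take $r=\lfloor k/4\rfloor$ and $q=\lfloor(\ell/3)^{1/3}/r\rfloor$ in Theorem 5. This gives the bound for fixed $k$. In the stated range we have $q\ge2\ell^{1/12}$, so $q^{r-1}/(8r)\ge\ell^{(r-1)/12}/8$. Proposition 2 gives the upper bounds.

If $k(\ell)$ is unbounded, then for every fixed $K$ the class contains $\mathcal P_K$ at infinitely many sizes. No polynomial bound can then hold. ∎

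In particular, no algorithm achieves $C(k)\,\ell^{O(1)}$ evaluations on $\mathcal P_k$, however fast the function $C$ grows.

**Remark.** The iterative partial enumeration algorithm (IPE) of [8] freezes an assignment once it is best in every member of a random population. Its analysis [8, Lemmas 20 and 24] treats correctly frozen loci as vertices that can be deleted from the EG. This is valid for a stationary set, but not for an arbitrary set of correct loci.

On $f^*$, every spine locus strictly prefers $0$. Once the spines are frozen, so does every other locus. IPE therefore stops after $O(\ell^2)$ tests of single loci. Take $r=8$ and the population size $O(\log\ell)$ prescribed in the proof of [8, Theorem 25]. Then $Q=O(\ell^2\log\ell)$, whereas $q^r/m=\Theta(\ell^{7/3})$, so the left side of (1) is $o(1)$. Hence IPE fails with probability $1-o(1)$ on these problems of difficulty 32. The conclusion that constant difficulty implies PAC learnability still holds, by Proposition 2.

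## 4 Global Optima Are PAC Learnable under Hereditary Logarithmic Difficulty

In the problems of Section 3, correct decisions can destroy decomposability. Once the spines and grids are frozen to their correct alleles, a leaf of $L$ has no repair set that omits two decoys. This section shows that ruling out such behavior removes $k$ from the exponent.

### 4.1 Hereditary and Anchored Problems

A *subproblem* is obtained by fixing a proper, possibly empty, subset of the loci to their correct alleles. The remaining loci are *free*.

**Definition 3.**

- A problem is *$k$-hereditary* if, in every subproblem, each free locus has a repair set of size at most $k$ and some free locus has an anchor of size at most $k$.
- A problem is *$k$-anchored* if every locus has an anchor of size at most $k$.

**Proposition 7.**

1. *Every subproblem of a $k$-anchored problem is $k$-anchored. In particular, $k$-anchored problems are $k$-hereditary.*
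2. *A problem all of whose subproblems lie in $\mathcal P_k$ is $k$-hereditary.*
3. *Suppose that all in-degrees are less than $k$ and that the following holds:*

   $(\ast)$ *whenever $v\notin\mathcal C(A)$ and $\overline{g[v]}\in\Psi_A[v]$, the assignment $A$ assigns some locus of $\mathcal{IN}(v)$ incorrectly.*

   *Then the problem is $k$-anchored, whatever the sizes of its SCCs.*

*Proof.* For the first claim, the free loci of an anchor form an anchor in the subproblem, because a correction never changes a correct locus.

For the second claim, apply Lemma 1 within the subproblem. The sets $\mathcal{IN}[v]$ are repair sets, and an SCC with no incoming edge is stationary.

For the third claim, let $x$ be incorrect at $v$, and let $A$ be the restriction of $x$ to the complement of $\mathcal{IN}[v]\cap W(x)$. By $(\ast)$, we have $x\notin\Psi_A$. Any member of $\Psi_A$ is then fitter than $x$ and arises from $x$ by correcting loci of $\mathcal{IN}[v]$. ∎

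Condition $(\ast)$ says that only incorrect alleles mislead. Without the word "incorrectly", it is equivalent to the absence of weak epistasis, by Lemma 1.

A problem is also $k$-anchored whenever each locus lies in a stationary set of size at most $k$. This covers additively separable problems of order $k$, including the OneMax, CTrap, and CNiah problems of [8]. It also covers CycTrap with $k=10$, despite its weak epistases, because three consecutive traps form a stationary set [8, Section 3.1].

The remaining test problems, LeadingOnes and LeadingTraps, have linear in-degree but are 1-hereditary and 4-hereditary, respectively. Correcting a whole block (one gene or one trap) never lowers their fitness, so the free part of a block is a repair set. The free part of the first block that is not entirely fixed is an anchor.

### 4.2 Certifying One Allele

Fix a subproblem with free loci $U$, a locus $v\in U$, and an allele $a$. Put $d=k-1$. To establish that $g[v]=a$, the algorithm refutes every small set that could be a repair set of $v$ if $g[v]$ were $\overline a$. There are about $\binom{\ell}{d}$ candidates, but at most $4^d$ of them need to be examined.

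**Definition 4.** Let $T\subseteq U-\{v\}$. A chromosome $x$ *dissents on $T$* if, among the chromosomes that agree with $x$ outside $T\cup\{v\}$, some fittest one has the allele $\overline a$ at $v$.

For $|T|\le d$, dissent is decided by comparing at most $2^k$ fitness values.

> **Algorithm 1: Certify$(v,a)$**
>
> 1. Let $\mathcal K$ be an empty family of sets.
> 2. Choose $T\subseteq U-\{v\}$ with $|T|\le d$ that meets every member of $\mathcal K$. If there is none, return True.
> 3. Draw a fresh population of $n$ independent uniform chromosomes on $U$, and determine which of them dissent on $T$.
> 4. Choose an assignment $A$ to at most $d$ loci of $U-T-\{v\}$ that no dissenting member matches. If there is none, return False.
> 5. Add $\mathcal C(A)$ to $\mathcal K$ and go to step 2.

The assignment $A$ may be empty. In that case no set meets its coverage, and step 2 returns True. One execution of steps 3 and 4 is called a *round*.

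The loop has the form of an implicit hitting set algorithm [12]. Its length is controlled by the skew form of Bollobás's set-pair inequality. Bounds of this kind also underlie the representative sets used in parameterized algorithms [13].

**Theorem 8** (Frankl [14]). *Let $C_1,T_1,\dots,C_h,T_h$ be sets of size at most $d$. If $C_i\cap T_i=\emptyset$ for all $i$ and $C_i\cap T_j\ne\emptyset$ for all $i<j$, then $h\le\binom{2d}{d}$.*

The theorem is usually stated for sets of size exactly $d$. Padding with new elements gives this form.

**Lemma 9.** *Certify performs at most $4^d$ rounds.*

*Proof.* Let $T_i$ be the set chosen for round $i$, and let $C_i$ be the coverage found in that round. Put $C_i=\emptyset$ if the round returns False. Step 4 gives $C_i\cap T_i=\emptyset$, and step 2 gives $C_i\cap T_j\ne\emptyset$ for $i<j$. Theorem 8 applies. ∎

**Lemma 10.** *If $v$ has an anchor of size at most $k$ in the subproblem, then Certify$(v,g[v])$ returns True.*

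*Proof.* Let $N$ be the anchor. In any round, let $A^*$ be the correct assignment on $N-T-\{v\}$, which has size at most $d$.

Suppose that a chromosome matching $A^*$ dissents. Then some $(T\cup\{v\})$-optimal chromosome $y$ matches $A^*$ and is incorrect at $v$. All loci of $N$ at which $y$ is incorrect lie in $T\cup\{v\}$. The anchor therefore improves $y$ within $T\cup\{v\}$, a contradiction.

Thus $A^*$ is always available in step 4, and False is never returned. The procedure terminates by Lemma 9. ∎

**Lemma 11.** *Suppose that $v$ has a repair set of size at most $k$ in the subproblem and that $a\ne g[v]$. Then Certify$(v,a)$ returns True with probability at most $(8\ell)^de^{-n/4^d}$.*

*Proof.* Let $N$ be the repair set. Consider a round with set $T$, and an assignment $A$ of size at most $d$ whose coverage avoids $N\cup T$. We claim that a uniform chromosome $x$ satisfies

$$\Pr[x\text{ dissents on }T\mid x\text{ matches }A]\ge2^{-d}.\tag{2}$$

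Fix the alleles outside $N\cup T$ in any way consistent with $A$. Take a fittest completion and repair it within $N$. The result $y$ is again a fittest completion, and $y[v]=g[v]=\overline a$. In particular, $y$ is $(T\cup\{v\})$-optimal. Every completion that agrees with $y$ on $N-T-\{v\}$ therefore dissents. This set has at most $d$ loci, which proves (2).

Each member of the population thus matches $A$ and dissents with probability at least $4^{-d}$. There are at most $(2\ell)^d$ assignments of size at most $d$. Conditioned on the earlier rounds, step 4 therefore chooses an assignment whose coverage avoids $N$ with probability at most $(2\ell)^de^{-n/4^d}$.

If this happens in none of the at most $4^d$ rounds, then $N-\{v\}$ always meets every member of $\mathcal K$. In that case step 2 never returns True. ∎

### 4.3 The Global Optimum Is PAC Learnable

> **Algorithm 2: Certified Freezing**
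>
> 1. Set $U=V$ and $n=\big\lceil4^{k-1}\big((k+1)\ln(8\ell)+\ln\frac1\delta\big)\big\rceil$.
> 2. Make a *sweep* through $U$. For each $v$ in turn, call Certify$(v,0)$ and, if it returns False, Certify$(v,1)$. If a call returns True, fix $v$ to that allele and remove it from $U$.
> 3. If $U$ is empty, return the resulting chromosome. If $\ell$ sweeps have been made, return Failure. Otherwise, go to step 2.

**Theorem 12 (Hereditary Decomposition Theorem).** *On a $k$-hereditary problem, Algorithm 2 returns the global optimum with probability at least $1-\delta$, using*

$$O\!\left(32^k\,\ell^2\left(k\log\ell+\log\tfrac1\delta\right)\right)$$

*evaluations. On a $k$-anchored problem, the first sweep alone succeeds with probability at least $1-\delta$, and it uses*

$$O\!\left(32^k\,\ell\left(k\log\ell+\log\tfrac1\delta\right)\right)$$

*evaluations. Fitness values are used only in comparisons.*

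*Proof.* There are at most $2\ell^2$ calls to Certify. Until the first incorrect allele is fixed, every call is made on a subproblem, so Lemma 11 applies. The probability that an incorrect allele is ever fixed is therefore at most

$$2\ell^2(8\ell)^{k-1}e^{-n/4^{k-1}}\le\delta.$$

Assume that this does not happen. A sweep that fixed no locus would test every free locus in one and the same subproblem. One of these loci has an anchor of size at most $k$, which contradicts Lemma 10. Hence $\ell$ sweeps suffice. In a $k$-anchored problem, Proposition 7 and Lemma 10 show that the first sweep fixes every locus.

By Lemma 9, a sweep costs at most $2\ell\cdot4^{k-1}\cdot2^kn$ evaluations. This gives both bounds. ∎

**Corollary 13.** *For $k=k(\ell)\le\ell$, the optima of $k$-hereditary problems are PAC learnable if and only if $k=O(\log\ell)$. The same holds for $k$-anchored problems.*

*Proof.* Sufficiency follows from Theorem 12. For necessity, add the indicator of an unknown pattern on $k$ loci to OneMax on the other loci. This problem is $k$-anchored, and $Q$ evaluations hit a uniformly random pattern with probability at most $Q/2^k$. ∎

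The dependence on $\ell$ for anchored problems is optimal up to logarithmic factors. Even OneMax with an unknown optimum requires $\Omega(\ell/\log\ell)$ evaluations [9].

### 4.4 The Running Time Also Has a Fixed Exponent

Implemented directly, step 4 of Algorithm 1 inspects up to $(2\ell)^d$ assignments, although it makes no evaluations. This search can be avoided at the cost of more evaluations.

We use two standard facts about a function $\nu$ from a Boolean cube of dimension at most $\ell$ to $\{0,1\}$, with mean $\mu$ and Walsh coefficients $\hat\nu(X)$. See [16, Sections 3.5 and 9.5].

- The Goldreich–Levin algorithm [15] takes query access to $\nu$ and a threshold $\theta>0$. It lists all nonempty $X$ with $|\hat\nu(X)|\ge\theta$, and only sets with $|\hat\nu(X)|\ge\theta/2$. It fails with probability at most $\delta'$ and runs in time $\operatorname{poly}(\ell,1/\theta,\log(1/\delta'))$.
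- For $0\le\rho\le1$, hypercontractivity gives $\sum_X\rho^{|X|}\hat\nu(X)^2\le\mu^{2/(1+\rho)}$.

**Theorem 14.** *For $k\ge2$, the optimum of a $k$-hereditary problem can be found with probability at least $1-\delta$ in time $k^{O(k)}\operatorname{poly}(\ell,\log\frac1\delta)$, counting an evaluation as one step. This is polynomial for $k=O(\log\ell/\log\log\ell)$.*

*Proof.* Step 2 of Algorithm 1 can be carried out by branching on a member of $\mathcal K$ that is not yet met. The search tree has at most $d^d$ leaves.

Let $\nu$ be the indicator of dissent on $T$, viewed as a function of the loci in $U-T-\{v\}$. Let $\nu_A$ be its restriction by an assignment $A$, and let $\mu(A)$ be the mean of $\nu_A$. We replace steps 3 and 4 by a search with two properties.

- It returns only assignments $A$ of size at most $d$ with $\mu(A)<2^{-d}$.
- It returns an assignment whenever some $A^*$ of size at most $d$ has $\mu(A^*)=0$.

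Lemma 9 is unaffected. The second property preserves Lemma 10. By (2), the first property ensures that an incorrect allele is never certified.

The search explores a tree whose root is the empty assignment. At a node $A$, it estimates $\mu=\mu(A)$ by sampling, obtaining $\tilde\mu$ with error at most $\eta=2^{-k-1}$. If $\tilde\mu\le2\eta$, it returns $A$. Then $\mu\le3\eta<2^{-d}$, which is the first property.

Otherwise $\mu>\eta$ and $\tilde\mu/2\le\mu\le2\tilde\mu$. For each $1\le j\le d-|A|$, the search runs the Goldreich–Levin algorithm on $\nu_A$ with $\theta_j=\tilde\mu(2k)^{-j}/2$ and keeps the listed sets of size $j$. The children of $A$ are its extensions by all assignments on a kept set.

For the second property, suppose that $A\subseteq A^*$ is not returned. Then

$$0=\mu(A^*)=\mu+\sum_X\pm\hat\nu_A(X),$$

where $X$ ranges over the nonempty subsets of $\mathcal C(A^*)-\mathcal C(A)$. Since $\sum_{j\ge1}\binom dj(2k)^{-j}<1$, some such $X$ satisfies $|\hat\nu_A(X)|\ge\mu(2k)^{-|X|}\ge\theta_{|X|}$. Hence $A$ has a child contained in $A^*$. The search returns an assignment at the latest on reaching $A^*$.

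It remains to bound the tree. Take $\rho=1/(k+1)$. As $\mu>\eta$, we have $\mu^{2/(1+\rho)}\le\mu^{2-2\rho}\le4\mu^2$, so

$$\sum_{|X|=j}\hat\nu_A(X)^2\le4\mu^2(k+1)^j.$$

Each kept set of size $j$ has $|\hat\nu_A(X)|\ge\mu(2k)^{-j}/8$, so at most $256(2k)^{3j}$ such sets are kept. A node thus has $k^{O(j)}$ children that add $j$ loci. Along a path the increments sum to at most $d$, and there are at most $2^d$ sequences of increments. The tree therefore has $k^{O(k)}$ nodes.

All thresholds are at least $k^{-O(k)}$. Giving each estimate and each Goldreich–Levin call a failure probability of $\delta/(k^{O(k)}\ell^2)$ completes the proof. ∎

### 4.5 The Optimum Is Easier to Learn than the EG

Algorithm 2 never constructs the EG. The next proposition shows that no algorithm with a comparable number of evaluations can do so.

**Proposition 15.** *Let $2\le k<\ell$. Identifying the EG with probability at least $2/3$ requires $\Omega\big(\binom\ell k\big)$ evaluations, even for $k$-anchored problems in $\mathcal P_k$ whose optimum is known.*

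*Proof.* Choose a uniform set $S$ of size $k$. Let $f$ be OneMax, except that the chromosome whose zeros are exactly $S$ has fitness $\ell-\frac12$.

That chromosome is the fittest one incorrect at any given locus of $S$. For $u\notin S$, the fittest chromosome incorrect at $u$ has no other incorrect locus. The EG therefore consists of a clique on $S$ and isolated vertices. The set $S$ and all singletons outside $S$ are stationary. So the problem is $k$-anchored and, by Lemma 1, lies in $\mathcal P_k$.

Until the exceptional chromosome is evaluated, all answers agree with OneMax. Hence $Q$ evaluations identify $S$ with probability at most $(Q+1)/\binom\ell k$. ∎

## 5 Conclusion

This paper determined how the cost of optimization depends on decomposition difficulty when the linkage is unknown. The linkage barrier theorem (Theorem 5) shows that an exponent linear in $k$ is unavoidable under the assumptions of [8]. The hereditary decomposition theorem (Theorem 12) shows that the exponent is at most two when correct decisions preserve decomposability. Table 2 collects the bounds.

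**Table 2.** Numbers of evaluations for a unique optimum and constant failure probability.

| Preconditions | Evaluations | Polynomial exactly when |
|---|---|---|
| $\mathcal P_k$, EG known (upper bound from [8]) | at most $2^k\ell$ | $k=O(\log\ell)$ |
| $\mathcal P_k$, EG unknown, even with only strict edges | $\ell^{\Theta(k)}$ for $8\le k\le\ell^{1/4}$ | $k=O(1)$ |
| $k$-hereditary, EG unknown | at most $2^{O(k)}\ell^2\log\ell$ | $k=O(\log\ell)$ |
| $k$-anchored, EG unknown | at most $2^{O(k)}\ell\log\ell$ | $k=O(\log\ell)$ |

For MBGAs, the results mean that a sparse epistatic graph with small components cannot by itself account for scalability. It also matters whether the structure persists as genes converge. When it does, an unknown EG leaves the threshold of learnability where it would be if the EG were given.

Three quantitative questions remain open: the constant in the exponent $\Theta(k)$, whether the running time in Theorem 14 can be reduced to $2^{O(k)}\operatorname{poly}(\ell)$, and whether hereditary problems need a quadratic number of evaluations. In addition, Algorithm 2 is not itself a GA, and this paper does not show that an existing MBGA attains its bounds.
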